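\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{thmtools,thm-restate}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{Short Proofs of Simultaneous Ordinal Maximin Share\\ and Envy-Based Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of indivisible goods among $n$ agents with additive valuations. Akrami and Reichert recently proved three theorems that combine ordinal maximin share (MMS) guarantees with EFX or EF1 on ordered and top-$n$ instances. We give short, self-contained proofs of all three, with slightly better parameters. We show that (i) ordered instances have complete allocations that are EFX and $1$-out-of-$\floor{3n/2}$ MMS; (ii) top-$n$ instances have partial EFX allocations and complete EF1 allocations that are $1$-out-of-$\floor{3n/2}$ MMS; and (iii) ordered instances have complete allocations that are EF1 and $1$-out-of-$\floor{(4n+1)/3}$ MMS. All the complete allocations are obtained by ordinary envy-cycle elimination, started from single goods or from pairs. The share guarantees follow from one pigeonhole argument and one weight function.
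\end{abstract}

\section{Introduction}

Suppose that a set $M$ of indivisible goods has to be divided among $n$ agents with additive valuations. An agent may judge the outcome by comparing her bundle with a fixed benchmark, or by comparing it with the bundles of the others. These two tests lead to \emph{share-based} and \emph{envy-based} notions of fairness.

The standard benchmark is the \emph{maximin share} (MMS) of Budish \cite{Bud11}. The $1$-out-of-$d$ maximin share of an agent is the largest $\mu$ for which $M$ can be split into $d$ parts, each worth at least $\mu$ to her. For $d=n$ it may be impossible to give everybody her share \cite{KPW18}, and \emph{ordinal} approximations therefore take $d>n$. Hosseini, Searns and Segal-Halevi \cite{HSS22} showed that $d=\floor{3n/2}$ suffices, and Akrami, Garg, Sharma and Taki \cite{AGST24} reached $d=4\ceil{n/3}$.

Among the envy-based notions, EF1 \cite{LMMS04,Bud11} asks that any envy disappear when some good is removed from the envied bundle, and EFX \cite{CKM19} asks the same for every good of that bundle. Both have been combined with multiplicative approximations of MMS \cite{AMN20,CKMS21,AR25}. Akrami and Reichert \cite{AR26} were the first to combine them with ordinal approximations. They treat \emph{ordered} instances, where the agents rank the goods in the same way, and \emph{top-$n$} instances, where the agents only agree on which $n$ goods are best. Their three theorems use three different algorithms, and the last one rests on the long analysis of \cite{AGST24}.

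\subsection{Our Results}

We reprove the three theorems of \cite{AR26}, keeping their numbering. The proofs use no outside results. The first theorem concerns EFX.

\begin{restatable}{theorem}{thmOne}\label{thm:1}
Every ordered instance has a complete allocation that is EFX and $1$-out-of-$\floor{3n/2}$ MMS.
\end{restatable}

The second keeps the share guarantee under the weaker top-$n$ assumption.

\begin{restatable}{theorem}{thmTwo}\label{thm:2}
Every top-$n$ instance has a partial allocation that is EFX and $1$-out-of-$\floor{3n/2}$ MMS, and a complete allocation that is EF1 and $1$-out-of-$\floor{3n/2}$ MMS.
\end{restatable}

The third, whose earlier proof is by far the longest, gives a larger share together with EF1.

\begin{restatable}{theorem}{thmThree}\label{thm:3}
Every ordered instance has a complete allocation that is EF1 and $1$-out-of-$\floor{(4n+1)/3}$ MMS.
\end{restatable}

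In \cite{AR26} the parameter is $\ceil{3n/2}$ in the first two theorems and $4\ceil{n/3}$ in the third. Our parameters are never larger, and shares do not increase with $d$, so the original statements follow. The complete allocations are found in polynomial time, without computing any share. For the partial allocation in Theorem~\ref{thm:2} we prove only existence.

\subsection{Technical Contribution}

Envy-cycle elimination \cite{LMMS04} adds a good to a bag only when nobody envies that bag. So an agent who ends below her share has never seen a good added to a bag that was already worth her share. This is all that we need to know about the run. What remains is a statement about a single valuation, which depends on how the bags were initialized.

If the bags start as the $n$ best goods, that statement is a pigeonhole argument (Lemma~\ref{lem:single}). It replaces the bag filling with singleton claims and swaps in \cite{AR26}. It also lets us obtain the partial EFX allocation by an extremal choice, with no lone divider and no envy-free matching.

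If the bags start as the pairs $\{j,2n+1-j\}$, we assign weights to the goods so that every set worth the share weighs at least $3$, while every bag weighs at most $4$ (Lemmas~\ref{lem:weights} and~\ref{lem:pairs}). This is the main simplification. The proof in \cite{AR26} introduces dummy agents and an order-preserving normalization, and then splits into two cases. One case takes a chain of lemmas on the structure of a maximin partition, and the other is imported from \cite{AGST24}. The weight function replaces all of this.

\subsection{Further Related Work}

Several of our ingredients are known. Envy-cycle elimination in decreasing order of value gives EFX on ordered instances \cite{PR20,BK20}, and Barman and Krishnamurthy \cite{BK20} showed that it also gives $2/3$-MMS. Starting it from bundles of one or two goods is a common device \cite{AMN20,MS23,AKMS26}. The pairs $\{j,2n+1-j\}$ come from \cite{GT21,AGST24}.

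Lemma~\ref{lem:single} performs in one step a reduction that \cite{AR26} carries out by induction. Related pigeonhole reductions appear in \cite{ABM18,AKMS26}, and a similar count of capped values appears in \cite[Lemma~6]{HP26}. In Section~\ref{sec:top}, passing to a minimal envied subset is due to Chaudhury, Kavitha, Mehlhorn and Sgouritsa \cite{CKMS21}. Its combination with share thresholds follows Akrami and Rathi \cite{AR25}, and keeping one top good in each bundle follows \cite{AR26}.

Our weight function is a truncated mixed-integer rounding function, a classical tool of integer programming (see \cite{NW90}). Weighting arguments are standard in bin packing, and the ratios $2/3$ and $3/4$ are familiar from bin covering \cite{AJKL84,CFLZ99}. Our contribution is the choice of the rounding parameter from the initial pairs, and the resulting analysis.

For general additive instances, Hosseini and Pathak \cite{HP26} combine EF1 with $d=\floor{\varphi n}$, where $\varphi$ is the golden ratio. Without an envy requirement, Feige and Grinberg \cite{FG26} achieve $d=n+O(\log^2 n)$, and Schwerdtfeger \cite{Sch26} achieves $d=5$ for $n=4$. These results do not imply the theorems above.

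\section{Definitions and Notation}\label{sec:defs}

An instance consists of agents $N=[n]$, goods $M=[m]$ and additive valuations $v_i:2^M\to\mathbb R_{\ge0}$, where $[k]=\{1,\dots,k\}$. A \emph{partial allocation} $A=(A_1,\dots,A_n)$ consists of disjoint subsets of $M$. It is \emph{complete} if their union is $M$.

\begin{definition}
The \emph{$1$-out-of-$d$ maximin share} $\mu_i^d$ of agent $i$ is the maximum of $\min_k v_i(P_k)$ over all partitions $(P_1,\dots,P_d)$ of $M$, with empty parts allowed. A partition attaining it is a \emph{maximin partition}. An allocation $A$ is \emph{$1$-out-of-$d$ MMS} if $v_i(A_i)\ge\mu_i^d$ for all $i$.
\end{definition}

We write $\mu_i=\mu_i^d$, where $d=\floor{3n/2}$ in Sections~\ref{sec:ordered} and~\ref{sec:top}, and $d=\floor{(4n+1)/3}$ in Section~\ref{sec:pairs}.

\begin{definition}
Agent $i$ \emph{envies} a set $S$ if $v_i(S)>v_i(A_i)$. An allocation is \emph{EFX} if nobody envies $A_j\setminus\{g\}$ for any $j\in N$ and $g\in A_j$. It is \emph{EF1} if, whenever $i$ envies $A_j$, there is a $g\in A_j$ such that $i$ does not envy $A_j\setminus\{g\}$.
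\end{definition}

\begin{definition}
An instance is \emph{ordered} if the goods can be numbered so that $v_i(1)\ge\dots\ge v_i(m)$ for all $i$. It is \emph{top-$n$} if they can be numbered so that $v_i(t)\ge v_i(g)$ for all $i$ and all $t\le n<g$. We always use such a numbering, and call the goods in $[n]$ the \emph{top goods}.
\end{definition}

We assume $m\ge2n$, appending goods of value zero if necessary. This changes no share, and deleting these goods at the end preserves all values, EFX and EF1.

Algorithm~\ref{alg:ece} is the procedure of Lipton, Markakis, Mossel and Saberi \cite{LMMS04}, started from given sets that we call \emph{seeds}. Bags keep their indices when they change hands. The \emph{envy graph} has an edge from $i$ to $i'$ if $i$ envies the bag held by $i'$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{An instance and disjoint seeds $S_1,\dots,S_n\subseteq M$}
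\Output{A complete allocation}
For each $j\in[n]$, set $X_j\gets S_j$ and give the bag $X_j$ to agent $j$\;
\For{each good $g$ outside the seeds, in increasing order of index}{
  \While{the envy graph has a cycle}{
    Give each agent on the cycle the bag of her successor\;
  }
  Add $g$ to a bag that nobody envies\;
}
\Return $(A_1,\dots,A_n)$, where $A_i$ is the bag held by agent $i$\;
\caption{\textsc{EnvyCycleElimination}}\label{alg:ece}
\end{algorithm}

\begin{definition}
Given the seeds, a partition $(X_1,\dots,X_n)$ of $M$ with $S_j\subseteq X_j$ for all $j$ is \emph{frugal for agent $i$} if every bag $X_j\ne S_j$ contains a good $g_j\notin S_j$ with $v_i(X_j\setminus\{g_j\})<\mu_i$.
\end{definition}

\begin{lemma}\label{lem:ece}
Algorithm~\ref{alg:ece} returns a complete allocation $A$ in polynomial time. If $X_j\ne S_j$ and $g_j$ is the last good added to $X_j$, then nobody envies $X_j\setminus\{g_j\}$ in $A$. In particular, the final bags are frugal for every agent $i$ with $v_i(A_i)<\mu_i$.
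\end{lemma}

\begin{proof}
Rotating along a cycle leaves the bags unchanged and makes the agents on it better off, so it reduces the number of envy edges. After at most $n^2$ rotations the graph is acyclic, and then some bag is unenvied. Nobody envied $X_j\setminus\{g_j\}$ when $g_j$ was added, and no agent's value ever decreases.
\end{proof}

\section{\boldmath $1$-out-of-$\floor{3n/2}$ MMS Together with EFX for Ordered Instances}\label{sec:ordered}

In this section and the next, $d=\floor{3n/2}$ and the seeds are $S_j=\{j\}$. The share guarantee needs only the top-$n$ assumption.

\begin{lemma}\label{lem:single}
In a top-$n$ instance with seeds $S_j=\{j\}$, every bag of a partition that is frugal for agent $i$ is worth at least $\mu_i$ to her.
\end{lemma}

\begin{proof}
Suppose that $v_i(X_r)<\mu_i$, and scale $v_i$ so that $\mu_i=1$. Let $u$ be the additive valuation with $u(g)=\min\{v_i(g),1\}$. Let $G$ consist of the goods $g_j$ with $j\ne r$ and $X_j\ne S_j$. Then $|G|\le n-1$ and $G\cap[n]=\emptyset$. Each $X_j\setminus G$ is a single good or is worth less than $1$, and $X_r$ is worth less than $1$. Hence $u(M\setminus G)<n$.

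Mark the at most $2n-1$ goods of $[n]\cup G$. List the parts $P_1,\dots,P_d$ of a maximin partition of $i$ so that their numbers of marked goods are non-decreasing, and let $Q=P_1\cup\dots\cup P_n$. Then $Q$ contains at most $n$ marked goods. Otherwise $P_n$, and hence every later part, would contain at least two, for a total of at least $n+1+2(d-n)\ge2n$.

The marked goods of $Q$ therefore have $u$-value at most $u([n])$. Since $u(P_k)\ge1$ for all $k$,
\[
n\le u(Q)\le u([n])+u\bigl(M\setminus([n]\cup G)\bigr)=u(M\setminus G)<n,
\]
a contradiction.
\end{proof}

\begin{corollary}\label{cor:single}
On a top-$n$ instance with seeds $S_j=\{j\}$, the output of Algorithm~\ref{alg:ece} is $1$-out-of-$\floor{3n/2}$ MMS.
\end{corollary}

\begin{proof}
If $v_i(A_i)<\mu_i$, the bags are frugal for $i$ by Lemma~\ref{lem:ece}. As $A_i$ is one of them, this contradicts Lemma~\ref{lem:single}.
\end{proof}

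\thmOne*
\begin{proof}
Run Algorithm~\ref{alg:ece} with $S_j=\{j\}$. Corollary~\ref{cor:single} gives the share guarantee. A singleton bag cannot violate EFX. In any other bag $X_j$, the last good added has the largest index, so it is a least valuable good of $X_j$ for every agent. By Lemma~\ref{lem:ece}, nobody envies $X_j$ once this good is removed. Hence the same is true for every good of $X_j$.
\end{proof}

\section{\boldmath $1$-out-of-$\floor{3n/2}$ MMS Together with EFX or EF1 for Top-$n$ Instances}\label{sec:top}

The same run provides the complete EF1 allocation. For the partial EFX allocation we make an extremal choice and apply Lemma~\ref{lem:single} again.

\begin{definition}
A \emph{state} is a set $W\subseteq N$ together with disjoint bundles $(A_a)_{a\in W}$, where each $A_a$ contains exactly one top good and $v_a(A_a)\ge\mu_a$. An agent $i\in W$ \emph{wants} a set $S$ if $v_i(S)>v_i(A_i)$, and an agent $i\notin W$ wants $S$ if $v_i(S)\ge\mu_i$. The state is \emph{stable} if nobody wants $A_a\setminus\{g\}$ for any $a\in W$ and $g\in A_a\setminus[n]$.
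\end{definition}

\begin{lemma}\label{lem:stable}
Every top-$n$ instance has a stable state with $W=N$.
\end{lemma}

\begin{proof}
The empty state is stable. Choose a stable state that maximizes $|W|$ and, subject to this, $\sum_{a\in W}v_a(A_a)$. Suppose that some agent $i$ is not in $W$. Then some top good $t$ is unallocated. Let $R$ consist of $t$ and all unallocated goods outside $[n]$.

The bundles $A_a$, the set $R$, and the other unallocated top goods taken as singletons partition $M$ into $n$ bags with one top good each. If $v_i(R)<\mu_i$, then by stability this partition is frugal for $i$, with any non-top good of a bag serving as $g_j$. That contradicts Lemma~\ref{lem:single}, so $i$ wants $R$.

Let $S$ be inclusion-minimal among the sets with $t\in S\subseteq R$ that somebody wants. Give $S$ to an agent who wants it, and release her old bundle if she had one. The result is a state, and nobody wants a set that she did not want before. By the minimality of $S$, the new state is stable. Either $W$ has grown, or $W$ is unchanged and the sum has increased. Both contradict our choice.
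\end{proof}

\thmTwo*
\begin{proof}
The state of Lemma~\ref{lem:stable} is a partial allocation that gives every agent her share. Consider a bundle $A_a\ne\{t\}$, where $t$ is its top good. By stability, nobody envies $A_a\setminus\{g\}$ for any $g\in A_a\setminus\{t\}$. Every agent values $t$ at least as much as such a $g$, so nobody envies $A_a\setminus\{t\}$ either. Thus the allocation is EFX.

For the complete allocation, run Algorithm~\ref{alg:ece} with $S_j=\{j\}$. Corollary~\ref{cor:single} gives the share guarantee. Singleton bags cannot violate EF1, and Lemma~\ref{lem:ece} covers the other bags.
\end{proof}

\section{\boldmath $1$-out-of-$\floor{(4n+1)/3}$ MMS Together with EF1 for Ordered Instances}\label{sec:pairs}

In this section $d=\floor{(4n+1)/3}$, so that $3d\ge4n-1$.

\subsection{Working with Weights}

Let $v$ be an additive valuation, let $1/3\le b<1/2$, and put $c=1-2b$, so that $0<c\le b$. Writing $z^+=\max\{z,0\}$, define the \emph{weight} of a good by
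\[
w(g)=\min\left\{3,\ \min_{k\in\{0,1,2\}}\left(k+\frac{(v(g)-kb)^+}{c}\right)\right\},
\]
and extend $w$ additively to sets. One can read $w(g)$ as the cheapest way to pay for $g$. A token costs $1$ and covers value $b$, uncovered value is charged at rate $1/c$, and no good costs more than $3$.

\begin{lemma}\label{lem:weights}
The weights have the following properties.
\begin{enumerate}
\item[(a)] Every good has weight at most $3$. Its weight is at most $2$ if $v(g)\le2b$, and at most $1$ if $v(g)\le b$.
\item[(b)] If $v(S)\ge1$, then $w(S)\ge3$.
\item[(c)] If $v(S)<1$, then $w(S)<3$, provided that $b=1/3$, or $S$ contains a good worth at least $2b$, or $S$ contains two goods worth at least $b$ each.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the definition.

For (b), we may assume that no good of $S$ has weight $3$. For each $g\in S$ let $k_g$ attain the inner minimum, and let $K=\sum_{g\in S}k_g$. If $K\ge3$, then $w(S)\ge K\ge3$. If $K\le2$, then $1=2b+c$ and $b\ge c$ give
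\[
w(S)\ge K+\frac{1-Kb}{c}=K+1+(2-K)\frac bc\ge3.
\]

For (c), if $b=1/3$, taking $k=0$ for every good gives $w(S)\le3v(S)<3$. Otherwise take $k=2$ for the one good, or $k=1$ for each of the two goods, and $k=0$ for the rest of $S$. This gives $w(S)\le2+(v(S)-2b)/c<3$.
\end{proof}

\subsection{The Algorithm}

We run Algorithm~\ref{alg:ece} with the seeds $S_j=\{j,2n+1-j\}$. These pairs are nested, which lets one value of $b$ serve for all of them.

\begin{lemma}\label{lem:pairs}
In an ordered instance with seeds $S_j=\{j,2n+1-j\}$, every bag of a partition that is frugal for agent $i$ is worth at least $\mu_i$ to her.
\end{lemma}

\begin{proof}
Suppose that $v_i(X_r)<\mu_i$, and scale $v=v_i$ so that $\mu_i=1$. Write $x_j=v(j)$ and $y_j=v(2n+1-j)$ for $j\in[n]$, so that $x_1\ge\dots\ge x_n\ge y_n\ge\dots\ge y_1$. Let
\[
\beta=\max\Bigl\{y_1,\ \max_{j\in[n]}\min\{x_j/2,\,y_j\}\Bigr\}.
\]
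Every $j\in[n]$ satisfies both of the following:
\begin{align}
x_j\le2\beta\quad&\text{or}\quad y_j\le\beta,\label{eq:upper}\\
x_j\ge2\beta\quad&\text{or}\quad x_j\ge y_j\ge\beta.\label{eq:lower}
\end{align}
Indeed, \eqref{eq:upper} holds by the definition of $\beta$, and \eqref{eq:lower} is clear if $\beta=y_1$. If instead $\beta=\min\{x_p/2,y_p\}$ for some $p$, then $x_j\ge2\beta$ for $j\le p$ and $y_j\ge\beta$ for $j\ge p$, which gives \eqref{eq:lower}.

By \eqref{eq:lower}, we have $2\beta\le v(S_r)\le v(X_r)<1$. We may therefore use the weights with $b=\max\{\beta,1/3\}$. Either $b=1/3$ or $b=\beta$, so by \eqref{eq:lower}, Lemma~\ref{lem:weights}(c) applies to every set that contains a seed and is worth less than $1$. In particular, $w(X_r)<3$. Every other bag $X_j$ has weight at most $4$:
\begin{itemize}
\item If $X_j=S_j$, then by \eqref{eq:upper} and Lemma~\ref{lem:weights}(a) its weight is at most $2+2$ or at most $3+1$.
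\item If $X_j\ne S_j$, then $X_j\setminus\{g_j\}$ contains $S_j$ and is worth less than $1$, so it weighs less than $3$. The good $g_j$ lies in no seed, so $v(g_j)\le y_1\le b$ and $w(g_j)\le1$.
\end{itemize}
Hence $w(M)<4n-1$. But Lemma~\ref{lem:weights}(b), applied to the parts of a maximin partition of $i$, gives $w(M)\ge3d\ge4n-1$, a contradiction.
\end{proof}

\thmThree*
\begin{proof}
Run Algorithm~\ref{alg:ece} with $S_j=\{j,2n+1-j\}$. If $v_i(A_i)<\mu_i$, the bags are frugal for $i$ by Lemma~\ref{lem:ece}, which contradicts Lemma~\ref{lem:pairs}. So every agent receives her share.

Lemma~\ref{lem:ece} also gives the EF1 condition towards every bag $X_j\ne S_j$. If $X_j=S_j$, removing $j$ leaves a single good outside $[n]$. Nobody envies that good, because every agent holds a top good.
\end{proof}

\begin{remark}
For these seeds and $n\ge2$, the value of $d$ cannot be lowered. The following is essentially the tight example of \cite{AGST24}. There are $3n-1$ goods, and all agents value good $j$ at $2n-\ceil{j/2}$ if $j\le2n$, and at $n$ otherwise. Every seed is worth $3n-1$, and some bag receives none of the other $n-1$ goods. However, the pairs $\{j,2n-1-j\}$ for $j\in[n-1]$, together with triples of the remaining $n+1$ goods, form $n-1+\floor{(n+1)/3}=d-1$ disjoint sets worth $3n$ each.
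\end{remark}

\section{Conclusion}

Envy-cycle elimination, started from single goods or from nested pairs, already yields all the complete allocations of \cite{AR26}. In each case the share guarantee reduces to a short statement about one valuation. Our arguments leave open whether the share of Theorem~\ref{thm:3} is compatible with EFX on ordered instances, or with EF1 on top-$n$ instances. It would also be interesting to know whether other seeds, analyzed with rounding functions that have more steps, give a ratio below $4/3$ together with EF1.

\begin{thebibliography}{AKMS26}

\bibitem[ABM18]{ABM18} G.~Amanatidis, G.~Birmpas, and E.~Markakis. Comparing approximate relaxations of envy-freeness. In \emph{IJCAI}, 2018.

\bibitem[AGST24]{AGST24} H.~Akrami, J.~Garg, E.~Sharma, and S.~Taki. Improving approximation guarantees for maximin share. In \emph{EC}, 2024. arXiv:2307.12916.

\bibitem[AJKL84]{AJKL84} S.~F. Assmann, D.~S. Johnson, D.~J. Kleitman, and J.~Y.-T. Leung. On a dual version of the one-dimensional bin packing problem. \emph{Journal of Algorithms}, 5(4), 1984.

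\bibitem[AKMS26]{AKMS26} G.~Amanatidis, A.~Korfiati, E.~Markakis, and C.~Santorinaios. Improved approximation guarantees for groupwise maximin share fairness. arXiv:2606.04731, 2026.

\bibitem[AMN20]{AMN20} G.~Amanatidis, E.~Markakis, and A.~Ntokos. Multiple birds with one stone: Beating $1/2$ for EFX and GMMS via envy cycle elimination. \emph{Theoretical Computer Science}, 841, 2020.

\bibitem[AR25]{AR25} H.~Akrami and N.~Rathi. Achieving maximin share and EFX/EF1 guarantees simultaneously. In \emph{AAAI}, 2025.

\bibitem[AR26]{AR26} H.~Akrami and T.~Reichert. Simultaneous ordinal maximin share and envy-based guarantees. arXiv:2602.15566, 2026.

\bibitem[BK20]{BK20} S.~Barman and S.~K. Krishnamurthy. Approximation algorithms for maximin fair division. \emph{ACM Transactions on Economics and Computation}, 8(1), 2020.

\bibitem[Bud11]{Bud11} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.

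\bibitem[CFLZ99]{CFLZ99} J.~Csirik, J.~B.~G. Frenk, M.~Labb\'e, and S.~Zhang. Two simple algorithms for bin covering. \emph{Acta Cybernetica}, 14(1), 1999.

\bibitem[CKM+19]{CKM19} I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang. The unreasonable fairness of maximum Nash welfare. \emph{ACM Transactions on Economics and Computation}, 7(3), 2019.

\bibitem[CKMS21]{CKMS21} B.~R. Chaudhury, T.~Kavitha, K.~Mehlhorn, and A.~Sgouritsa. A little charity guarantees almost envy-freeness. \emph{SIAM Journal on Computing}, 50(4), 2021.

\bibitem[FG26]{FG26} U.~Feige and V.~Grinberg. Almost-MMS allocations with small agent redundancy. arXiv:2611.05360, 2026.

\bibitem[GT21]{GT21} J.~Garg and S.~Taki. An improved approximation algorithm for maximin shares. \emph{Artificial Intelligence}, 300, 2021.

\bibitem[HP26]{HP26} H.~Hosseini and S.~Pathak. The golden ratio: EF1 and ordinal-MMS for additive goods. arXiv:2611.15582, 2026.

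\bibitem[HSS22]{HSS22} H.~Hosseini, A.~Searns, and E.~Segal-Halevi. Ordinal maximin share approximation for goods. \emph{Journal of Artificial Intelligence Research}, 74, 2022.

\bibitem[KPW18]{KPW18} D.~Kurokawa, A.~D. Procaccia, and J.~Wang. Fair enough: Guaranteeing approximate maximin shares. \emph{Journal of the ACM}, 65(2), 2018.

\bibitem[LMMS04]{LMMS04} R.~J. Lipton, E.~Markakis, E.~Mossel, and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{EC}, 2004.

\bibitem[MS23]{MS23} E.~Markakis and C.~Santorinaios. Improved EFX approximation guarantees under ordinal-based assumptions. In \emph{AAMAS}, 2023.

\bibitem[NW90]{NW90} G.~L. Nemhauser and L.~A. Wolsey. A recursive procedure to generate all cuts for 0--1 mixed integer programs. \emph{Mathematical Programming}, 46, 1990.

\bibitem[PR20]{PR20} B.~Plaut and T.~Roughgarden. Almost envy-freeness with general valuations. \emph{SIAM Journal on Discrete Mathematics}, 34(2), 2020.

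\bibitem[Sch26]{Sch26} C.~Schwerdtfeger. 1-out-of-5 maximin-share allocations always exist for four agents. arXiv:2607.18139, 2026.

\end{thebibliography}

\end{document}
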